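# Learning Read-Once Probabilistic Trees from $n^{3/2}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Aiello and Mihail [AM91] showed that probabilistic decision trees in which every variable occurs at most once are learnable in polynomial time under the uniform distribution. Their method takes more than $n^2$ samples, while about $n$ suffice if time is unlimited. We ask how many samples polynomial time really requires.

We give a polynomial-time algorithm that reaches error $\epsilon$ from $\tilde O(n^{3/2}/\epsilon^2)$ samples. More generally, for $1\le2^t\le s$, it learns trees with $s$ nodes from $\tilde O(s\min\{\sqrt n,\,s/2^t\}/\epsilon^2)$ samples in time $n^t\,\mathrm{poly}(n,1/\epsilon)$. With so few samples every Fourier coefficient may be hidden by sampling error. The new ingredient is a conservation law for the sum of the squared first-level coefficients, which lets us steer that sum onto a single variable.

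We further prove a corresponding lower bound for low-degree tests along the whole tradeoff. In particular, no polynomial of degree $c\log^2n$ tells $o(n^{3/2})$ samples of a certain random boolean tree from noise. Statistical query algorithms need the precision of $n^{2-o(1)}$ samples. For probabilistic decision lists a similar gap, $1/\epsilon$ against $1/\epsilon^2$, appears under squared error.

## 1 Introduction

A radio receiver can detect a transmission that is spread over many channels even when each channel lies below the noise: it adds up the squared amplitudes. Ordinarily this shows that a signal is present without showing where it is. For the decision trees studied here, the sum of squares can also be used to locate the signal.

Our setting is uniform learning of the *probabilistic concepts* of Kearns and Schapire [KS94]. The learner sees uniformly random points of the $n$-cube, each with a random binary label, and must approximate the bias of the label as a function of the point. In a *single literal tree*, also called a read-once tree, the bias is given by a decision tree in which no variable labels two nodes.

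Building on the Fourier method of Linial, Mansour, and Nisan [LMN93], Aiello and Mihail [AM91] learned these trees in polynomial time. They locate the significant frequencies by comparing each coefficient of degree one or two with a threshold of order $\epsilon^2/n$. This takes on the order of $n^2/\epsilon^4$ samples. Yet such a tree is described by $\tilde O(n)$ bits, so exhaustive search needs only $\tilde O(n/\epsilon^2)$ samples. *How much of the extra factor of $n$ is the price of polynomial time?*

Our answer is $\sqrt n$. We obtain *a polynomial-time algorithm that uses $\tilde O(n^{3/2}/\epsilon^2)$ samples*: Theorem 3.6. For trees with $s$ nodes and time $n^t\,\mathrm{poly}(n,1/\epsilon)$, the sample size is
$$\tilde O\Big(\frac{s}{\epsilon^2}\min\Big\{\sqrt n,\ \frac{s}{2^t}\Big\}\Big).$$
We then show that *the same expression is a lower bound for tests of degree $\Omega(t\log n/\log\log n)$*: Theorem 4.2. For $s=n$, the threshold stays at $\Theta(n^{3/2})$ for every degree from 2 to $c\log^2n$: Corollary 4.3. This indicates that extra time saves no samples until it reaches $n^{\Omega(\log n)}$. Algorithms that see the data only through polynomially many approximate averages cannot improve on the exponent 2: Theorem 4.4. Lists are treated in Theorem 5.1.

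The lower bounds are unconditional, but they concern two restricted models: low-degree polynomials [HS17] [KWB19] and statistical queries [K98] [FGRVX17]. Low-degree bounds are the usual evidence for gaps of this kind. They do not prove hardness for all efficient algorithms (see [BHJK25]), and we do not claim such hardness.

Later work on trees has mostly enlarged the class that can be learned. Hancock [H93] treats boolean trees with a constant number of occurrences per variable. Staircase algorithms [ABBBN21] [RWL26] build up the spectrum from individually detectable coefficients. For general trees, the algorithms of [MR02] [HKY18] [CM19] take at least quasi-polynomial time. We know of no earlier polynomial-time bound below $n^2$ samples for single literal trees, even boolean ones.

Gaps between the sample sizes of efficient and inefficient learners were constructed from cryptography in [DGR99] [S00], and from random formulas in [DLS13]. Tan, Klusowski, and Balasubramanian [TKB24] separate greedy from exhaustive tree fitting on functions of few variables. A gap between statistical queries and sample-based algorithms, similar to ours, is known for tensor PCA [DH21].

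Our estimator for a sum of squares is classical [CQ10]. Kong and Valiant [KV18] use such estimators to measure how well a linear model could predict when there is too little data to fit one. A splitting rule based on sums of squared coefficients appears in [BGLT20], and our final fitting step is the dynamic program of [MR02]. What is new in the algorithm is the passage from detecting the sum to recovering paths of the tree, at only a polylogarithmic cost in samples.

Section 2 fixes notation and gives two estimation lemmas. Section 3 contains the algorithm and Section 4 the lower bounds. Section 5 deals with lists, and Section 6 with open problems.

## 2 Preliminaries

Throughout, $n\ge2$ and $0<\epsilon,\delta\le1/2$. We write $\log$ for $\log_2$, and $\tilde O$ hides factors polylogarithmic in $n$ and $1/\epsilon$.

- *Objects* are points $x\in\{-1,1\}^n$. Expectations and norms refer to the uniform distribution.
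- A *concept* is a function $f:\{-1,1\}^n\to[-1,1]$. A *sample* is a pair $(x,y)$ with $x$ uniform, $y\in\{-1,1\}$, and $E[y\mid x]=f(x)$. In the notation of [AM91], $f=2p-1$.
- The *size* of a decision tree is its number of internal nodes. Leaves carry values in $[-1,1]$. A *list* is a single literal tree whose internal nodes lie on one branch.
- A *subcube* $C$ is a set of literals $x_j=\pm1$ on distinct variables. It has $|C|$ literals, variable set $\mathrm{var}(C)$, and indicator $1_C$. Adding a literal $\ell$ gives $C\wedge\ell$.

**Definition 2.1** *An algorithm* learns *a class from $m$ samples if, given $m$ independent samples of any $f$ in the class, it outputs with probability at least $1-\delta$ a function $h$ with $\|f-h\|_1\le\epsilon$.*

The Fourier coefficients of $f$ are $\hat f(S)=E[f\prod_{i\in S}x_i]$. For $i\notin\mathrm{var}(C)$ define the *local coefficient* and the *energy*
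$$a_i(C)=2^{|C|/2}\,E[f\,x_i1_C],\qquad W(C)=\sum_{i\notin \mathrm{var}(C)}a_i(C)^2 .$$
Bessel's inequality on the subcube gives
$$W(C)\le2^{-|C|}.\tag{1}$$
For a literal $\ell$ on a variable outside $\mathrm{var}(C)\cup\{i\}$, the definition gives
$$a_i(C\wedge\ell)+a_i(C\wedge\bar\ell)=\sqrt2\,a_i(C).\tag{2}$$

The normalization makes the sampling error the same on every subcube.

**Lemma 2.2** *Let $0<\eta\le1/2$ and $D=\lceil\log\eta^{-2}\rceil$. From $O(\eta^{-2}(D\log n+\log\delta^{-1}))$ samples one obtains estimates, each computable in polynomial time, such that with probability at least $1-\delta/2$,*
$$|\tilde a_i(C)-a_i(C)|\le\eta,\qquad|\tilde W(C)-W(C)|\le2\eta\sqrt{W(C)}+\eta^2\sqrt n\tag{3}$$
*for all $C$ with $|C|\le D$ and all $i\notin\mathrm{var}(C)$.*

PROOF. Fix $C$. The vector $Z=2^{|C|/2}1_C(x)\,y\,(x_i)_{i\notin\mathrm{var}(C)}$ has mean $a=(a_i(C))_i$. Since $E[ZZ^\top]=I$, its covariance is at most $I$. Take a batch of $N=\lceil4/\eta^2\rceil$ copies. Estimate $a$ by their average, and $W=W(C)$ by
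$$U=\frac1{N(N-1)}\sum_{k\ne l}\langle Z_k,Z_l\rangle .\tag{4}$$
With $Z_k'=Z_k-a$ we have
$$U-W=\frac2N\sum_k\langle a,Z'_k\rangle+\frac1{N(N-1)}\sum_{k\neq l}\langle Z'_k,Z'_l\rangle .$$
The two sums have mean zero and are uncorrelated, so
$$\mathrm{Var}\,U\le\frac{4W}N+\frac{2n}{N(N-1)}\le\eta^2W+\frac{\eta^4n}4 .$$
By Chebyshev's inequality, each bound in (3) holds for one batch with probability at least $3/4$. Take medians over $O(D\log n+\log\delta^{-1})$ batches, and apply a union bound to the at most $(n+1)(2n+1)^D$ quantities. □

We also need the standard guarantee for least squares.

**Lemma 2.3** *Let $R\subseteq[n]$ and $g=E[f\mid x_R]$. Let $\mathcal H$ be a finite set of $[-1,1]$-valued functions of $x_R$. If $h\in\mathcal H$ minimizes the squared loss on $m'$ samples, then with probability at least $1-\delta/2$,*
$$\|h-g\|_2^2\le3\min_{h_0\in\mathcal H}\|h_0-g\|_2^2+O\big(\log(|\mathcal H|/\delta)/m'\big).$$

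PROOF. For $h'\in\mathcal H$ put $V=(y-h')^2-(y-g)^2$. Then $|V|\le4$, $EV=\|h'-g\|_2^2$, and $EV^2\le16\,EV$. By Bernstein's inequality and a union bound, every empirical mean is within $EV/2+O(\log(|\mathcal H|/\delta)/m')$ of $EV$. Now compare $h$ with $h_0$. □

## 3 Single Literal Decision Trees

Let $f$ be computed by a single literal tree of size at most $s\le n$. We identify each internal node with the index of its variable. For a node $v$, let $P_v$ be the subcube formed by the literals on the path from the root to $v$.

For internal $v$, let $\Delta_v=E[fx_v\mid P_v]$. Telescoping the conditional means along a path gives
$$f=Ef+\sum_v\Delta_v\,x_v1_{P_v}.\tag{5}$$
The terms are orthogonal: of two distinct nodes, one is not an ancestor of the other, and its variable occurs exactly once in the product of the two terms. Only the term of $v$ correlates with $x_v$. Hence $w_v:=\hat f(\{v\})=2^{-|P_v|}\Delta_v$, and the term of $v$ has $L_1$ norm $|w_v|$ and $L_2$ norm $2^{|P_v|/2}|w_v|$.

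The plan is as follows.

**(i)** A subtree of small energy contributes little to (5), and can be replaced by a leaf.

**(ii)** If the energy is large, we can add literals one at a time while losing almost none of it, unless some local coefficient becomes large. By (1), this must happen within logarithmically many steps.

**(iii)** A large local coefficient reveals the path to its variable.

All three points rest on the next lemma.

**Lemma 3.1** *Let $C$ be any subcube and $i\notin\mathrm{var}(C)$.*

*(a) If $i$ is not in the tree, or $C$ contradicts $P_i$, then $a_i(C)=0$. If $\ell\in P_i$ is a literal on a variable outside $\mathrm{var}(C)$, then $a_i(C\wedge\ell)=\sqrt2\,a_i(C)$. In particular, $a_i(C)=2^{|C|/2}w_i$ for $C\subseteq P_i$.*

*(b) There are $j\notin\mathrm{var}(C)$ and a literal $\ell$ on $x_j$ with $W(C\wedge\ell)\ge W(C)-a_j(C)^2$.*

*(c) Let $u$ be a proper ancestor of $i$, and let $B$ be $C$ with its literal on $x_u$, if any, deleted. Then $|a_u(B\wedge(x_i=b))|\ge|a_i(C)|/2$ for some sign $b$.*

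PROOF. (a) In the first two cases $f$ does not depend on $x_i$ inside $C$. So for $\ell\in P_i$ we have $a_i(C\wedge\bar\ell)=0$, and (2) applies.

(b) The restriction of $f$ to $C$ is again a single literal tree. If it is a leaf, then $W(C)=0$ and any literal will do. Otherwise let $j$ be its root, and let $C^\pm=C\wedge(x_j=\pm1)$. Every other variable $i'$ occurs on at most one side of $j$, so one of $a_{i'}(C^+)$ and $a_{i'}(C^-)$ vanishes. Squaring (2) and summing over $i'$ gives the conservation law
$$\tfrac12\big(W(C^+)+W(C^-)\big)=W(C)-a_j(C)^2 .$$

(c) We may assume $a_i(C)\neq0$. Then $|a_i(B)|\ge|a_i(C)|/\sqrt2$ by (a). Let $x_u=\sigma$ be the literal of $P_i$ on $x_u$. Since $f$ ignores $x_i$ when $x_u=-\sigma$, we have $E[fx_ix_u1_B]=\sigma E[fx_i1_B]$. Equivalently,
$$a_u(B\wedge(x_i=1))-a_u(B\wedge(x_i=-1))=\sigma\sqrt2\,a_i(B).$$
One of the two terms on the left has magnitude at least $|a_i(B)|/\sqrt2\ge|a_i(C)|/2$. □

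**Remark 3.2** Consider a complete tree with $L$ leaves, in which each leaf outputs a variable of its own. All nonzero Fourier coefficients have magnitude $1/L$, and seeing one takes $L^2$ samples. But $W(\emptyset)=1/L$, which by (3) is visible with about $L\sqrt n$ samples. Along any path the energy stays at $1/L$, while the number of variables that share it halves at each step. At the leaf one variable holds all of it.

For a general tree, a greedy search for energy may leave the true paths. This does no harm, because Lemma 3.1 holds on every subcube. The search only has to produce a large local coefficient, from which a true path is then recovered.

Fix an integer $t$ with $1\le2^t\le s$; polynomial time corresponds to $t=0$. For a small absolute constant $c_0>0$, set
$$\lambda=\log\frac{2s}\epsilon,\qquad M=\min\Big\{\frac s{2^t},\ \lambda(\sqrt n+\lambda)\Big\},\qquad\eta^2=\frac{c_0\epsilon^2}{sM},\qquad D=\lceil\log\eta^{-2}\rceil .$$
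Since $1\le M\le s$, we have $t\le D\le(2+\log c_0^{-1})\lambda$.

Call $j\notin\mathrm{var}(C)$ *loud on $C$* if $|C|<D$ and $|\tilde a_j(C)|\ge6\eta$. A *neighbor* of $C$ is a subcube obtained by deleting at most one literal and then adding at most one.

**ALGORITHM 1: Learns Single Literal Trees**

*Stage 1: Collecting candidate paths.*

1. Draw the sample of Lemma 2.2. Set $R:=\emptyset$, and let $\mathcal F$ be the set of subcubes with at most $t$ literals.
2. While some $C\in\mathcal F$ is unprocessed, process it as follows.
   - *Descend.* Set $C_0:=C$. While $|C_r|<\min\{D,n\}$, let $C_{r+1}$ be the extension of $C_r$ by one literal that maximizes $\tilde W$.
   - *Record.* For each $C_r$, each neighbor $B$ of $C_r$, and each $j\notin R$ that is loud on $B$, do the following. Add $j$ to $R$. Extend $B$ one literal at a time, for as long as some extension keeps $j$ loud, and call the result $B_j$. For every $A\subseteq B_j$, add $A$, $A\wedge(x_j=1)$, and $A\wedge(x_j=-1)$ to $\mathcal F$.

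*Stage 2: Fitting a tree.*

3. Let $\mathcal H$ be the set of decision trees of size at most $s$ that query only variables in $R$, have the subcube of every node and leaf in $\mathcal F$, and have leaf values that are multiples of $1/\lceil1/\eta\rceil$.
4. Draw $m'=O(\epsilon^{-2}(s\log(n/\eta)+\log\delta^{-1}))$ fresh samples. Output the $h\in\mathcal H$ of least squared loss.

From now on assume (3). Together with (1), it implies
$$|a_j(C)|\ge7\eta\ \Longrightarrow\ j\text{ is loud on }C\ \Longrightarrow\ |a_j(C)|\ge5\eta .\tag{6}$$
Three claims describe the outcome of Stage 1.

**Claim 3.3** *Every $j\in R$ is a node of the tree, and $\mathcal F$ contains $P_j$ and the paths to both children of $j$.*

PROOF. We have $|a_j(B_j)|\ge5\eta$. By Lemma 3.1(a), $j$ is a node and $B_j$ does not contradict $P_j$. If some $\ell\in P_j$ were missing from $B_j$, then $|a_j(B_j\wedge\ell)|\ge5\sqrt2\,\eta>7\eta$, and the extension would have continued. Hence $P_j\subseteq B_j$. □

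Call an internal node *kept* if it and all its ancestors belong to the final set $R$, and *lost* otherwise. A *frontier* node is a lost node with no lost proper ancestor. A frontier node $u$ lies outside $R$. Its path $P_u$ is in $\mathcal F$, because $u$ is the root or the child of a node in $R$.

**Claim 3.4** *If $v$ is lost, then $|a_v(C)|<14\eta$ for every $C$ that occurs in a descent and has $v\notin\mathrm{var}(C)$. If $u$ is a frontier node, then*
$$W(P_u)\le\theta:=410\,\eta^2D(\sqrt n+D).$$

PROOF. Let $u$ be the frontier node at or above $v$, and suppose $|a_v(C)|\ge14\eta$. By (6), $u$ is loud on a neighbor of $C$: directly if $u=v$, and through Lemma 3.1(c) otherwise. The algorithm would then have put $u$ in $R$, a contradiction.

Now consider the descent from $C_0=P_u$. Only nodes in the subtree of $u$ have nonzero local coefficients on the $C_r$. These nodes are lost, so all the coefficients are below $14\eta$. By Lemma 3.1(b), at each step some extension $C^*$ of $C_r$ has $W(C^*)\ge W(C_r)-196\eta^2$.

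Since $2\eta\sqrt W\le W/(4D)+4D\eta^2$, the bound (3) yields
$$|\tilde W-W|\le\frac W{4D}+\eta^2(\sqrt n+4D).$$
From $\tilde W(C_{r+1})\ge\tilde W(C^*)$ we therefore get
$$W(C_{r+1})\ge\Big(1-\frac1{2D}\Big)W(C_r)-\eta^2(196+2\sqrt n+8D).$$
There are at most $D$ steps, and $(1-\frac1{2D})^D\ge\frac12$. The last subcube has $D$ literals or no free variable, so its energy is at most $\eta^2$. Thus
$$\eta^2\ge\tfrac12W(P_u)-D\eta^2(196+2\sqrt n+8D),$$
which gives $W(P_u)\le\theta$. □

**Claim 3.5** *The lost mass $\Lambda=\sum_{v\text{ lost}}|w_v|$ satisfies $\Lambda\le\min\{\sqrt{s\theta},\ 48\,\eta s2^{-t/2}\}$.*

PROOF. Let the subtree of a frontier node $u$ have size $s_u$. By Lemma 3.1(a), the sum of $w_v^2$ over this subtree equals $2^{-|P_u|}W(P_u)$. The frontier subtrees are disjoint, so $\sum_us_u\le s$ and $\sum_u2^{-|P_u|}\le1$. Two applications of Cauchy–Schwarz give
$$\Lambda\le\sum_u\sqrt{s_u2^{-|P_u|}\theta}\le\sqrt{s\theta}.$$

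For the second bound, let $v$ be lost and $r=\min\{t,|P_v|\}$. The first $r$ literals of $P_v$ form a member of $\mathcal F$, so Claim 3.4 gives $|w_v|<14\eta2^{-r/2}$. There are at most $2^r$ nodes at depth $r$. Using $2^t\le s$,
$$\Lambda\le14\eta\Big(\sum_{r<t}2^{r/2}+s2^{-t/2}\Big)\le48\,\eta s2^{-t/2}.\qquad\square$$

We can now prove the main result.

**Theorem 3.6** *Let $1\le2^t\le s\le n$ and $\lambda=\log(2s/\epsilon)$. Algorithm 1 learns single literal probabilistic trees of size at most $s$ from*
$$O\Big(\frac s{\epsilon^2}\cdot\min\Big\{\frac s{2^t},\ \lambda(\sqrt n+\lambda)\Big\}\cdot(\lambda\log n+\log\delta^{-1})\Big)$$
*samples in time $n^t\,\mathrm{poly}(n,\epsilon^{-1},\log\delta^{-1})$. Its hypothesis is a decision tree of size at most $s$. In particular, for fixed $\epsilon$ and $\delta$, all single literal trees are learnable in polynomial time from $O(n^{3/2}\log^3n)$ samples.*

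PROOF. By Claim 3.5 and the choice of $\eta$, we have $\Lambda^2=O(c_0(2+\log c_0^{-1})^2\epsilon^2)$. So $\Lambda\le\epsilon/4$ if $c_0$ is small enough.

Let $f_0$ be $Ef$ plus the kept terms of (5). This is the target tree with each frontier subtree replaced by its mean. By Claim 3.3, rounding its leaves gives a tree $h_0\in\mathcal H$ with $\|h_0-f_0\|_\infty\le\eta$.

Let $g=E[f\mid x_R]$. We have $\|f-f_0\|_1\le\Lambda$. Since $f_0$ depends only on $x_R$, we also have $g-f_0=E[f-f_0\mid x_R]$. Therefore $\|f-g\|_1\le2\Lambda\le\epsilon/2$.

In this conditional expectation the terms of nodes outside $R$ vanish. A lost node $v\in R$ has $P_v\in\mathcal F$, so its term has $L_2$ norm $|a_v(P_v)|<14\eta$. The terms are orthogonal, and conditional expectation contracts $L_2$. Hence $\|g-f_0\|_2\le14\eta\sqrt s$, and
$$\|h_0-g\|_2^2\le225\,s\eta^2\le225\,c_0\epsilon^2 .$$
As $\log|\mathcal H|=O(s\log(n/\eta))$, Lemma 2.3 gives $\|h-g\|_2\le\epsilon/2$. Thus $\|h-f\|_1\le\epsilon$, with total failure probability at most $\delta$. The sample size is dominated by that of Lemma 2.2.

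For the running time, $\mathcal F$ starts with $O(2^tn^t)$ members, and each $j\in R$ adds at most $3\cdot2^D=O(\eta^{-2})$ more. Each member is processed in polynomial time. Stage 2 is a dynamic program over pairs consisting of a subcube in $\mathcal F$ and a size budget. The best tree for such a pair is either a leaf, or a split into two members of $\mathcal F$ with the remaining budget divided between them. □

## 4 Lower Bounds

We randomize the example of Remark 3.2. Throughout this section $n$ exceeds an absolute constant. Let $d\ge1$, $L=2^d\le n/4$, and $0<\beta\le1$. Set aside $n'=\lfloor n/2\rfloor$ *address* variables and $n'$ *data* variables.

- Label the internal nodes of a complete tree of depth $d$ with distinct, uniformly random address variables.
- Give the $L$ leaves $v$ distinct, uniformly random data variables $i(v)$, and independent uniform signs $\xi_v$.

The *random address tree* is
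$$f=\beta\sum_v\xi_v\,x_{i(v)}1_{P_v}=\frac\beta L\sum_v\xi_v\,x_{i(v)}\prod_{(x_j=\sigma)\in P_v}(1+\sigma x_j).\tag{7}$$
It is a single literal tree of size $2L-1$, and it is boolean when $\beta=1$.

Let $\mathbb P$ be the law of $m$ samples of one random $f$. Let $\mathbb Q$ be the law of $m$ uniform points with independent fair labels.

A learner with error $\epsilon=\beta/4$ distinguishes these laws using $O(\beta^{-2})$ more samples. Indeed, $|f|=\beta$ everywhere, so $\|f-h\|_1\le\beta/4$ forces $E[y\,\mathrm{sign}\,h]\ge\beta/2$, while for fair labels this correlation is zero. To compare with Theorem 3.6, take $L=\Theta(s)$ and $\beta=4\epsilon$.

The *advantage at degree $k$* is
$$\mathrm{Adv}_k=\sup_q\frac{E_{\mathbb P}\,q-E_{\mathbb Q}\,q}{\sqrt{\mathrm{Var}_{\mathbb Q}\,q}} .$$
Here $q$ ranges over nonconstant functions of the samples that have degree at most $k$ in the $mn$ input bits. They may depend arbitrarily on the labels.

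We first bound the overlap of two independent address trees. For a leaf $v$ of the first and a leaf $v'$ of the second, let $c(v,v')$ be the number of address variables common to their paths. Put
$$X=L^{-2}\sum_{v,v'}4^{c(v,v')}.$$

**Lemma 4.1** *For $0\le\rho\le1/9$ we have $E\,e^{\rho X/2}\le e^\rho$.*

PROOF. Fix the second tree. For a set $S$ of variables, let $\psi(S)$ be the average of $4^{|S\cap\mathrm{var}(P_{v'})|}$ over its leaves $v'$. We claim that
$$\psi(S)\le3\cdot2^{|S|}-2 .$$
Use induction on the depth; at depth zero, $\psi=1$. If the root is not in $S$, average the bounds for the two subtrees. Otherwise the subtrees contain $a$ and $b$ elements of $S$, where $a+b\le|S|-1$. Since $2^a+2^b\le2^{a+b}+1$, we get $\psi(S)\le2(3\cdot2^a+3\cdot2^b-4)\le3\cdot2^{|S|}-2$.

For a node $u$ of the first tree, put $Y_u=2^{-|P_u|}\psi(\mathrm{var}(P_u))$. Then $Y_u\le3$, the root has $Y=1$, and the values at the leaves sum to $X$. If $u$ is labeled by $j$, the values at its two children sum to $Y_u+I_u$, where
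$$I_u=3\cdot2^{-|P_u|}\,E_{v'}\Big[4^{|\mathrm{var}(P_u)\cap\mathrm{var}(P_{v'})|}\,1_{j\in\mathrm{var}(P_{v'})}\Big]\in[0,9].$$
Thus $X=1+\sum_uI_u$, and the values $Y_u$ on any one level sum to at most $X$.

Reveal the labels of the first tree in breadth-first order. Given the past, $j$ is uniform over at least $n'/2$ variables. So $J_u:=E[I_u\mid\text{past}]\le6dY_u/n'$. Summing over the $d\le\log n$ levels gives
$$\sum_uJ_u\le6d^2X/n'\le X/4 .$$
Since $e^z\le1+2z$ on $[0,1]$, we have $E[e^{\rho I_u}\mid\text{past}]\le e^{2\rho J_u}$. Therefore
$$1\ge E\exp\Big(\rho\sum_uI_u-2\rho\sum_uJ_u\Big)\ge E\exp(\rho X/2-\rho).\qquad\square$$

**Theorem 4.2** *Let $t$ be an integer with $1\le t\le d$, and let $0<\gamma\le1/15$. Suppose that*
$$m\le\gamma\,\frac L{\beta^2}\min\Big\{\sqrt n,\ \frac L{2^t}\Big\}\qquad\text{and}\qquad k\le\frac{t\log n}{5\log(2d/t)} .$$
*Then $\mathrm{Adv}_k^2\le13\gamma^2+2n^{-t/5}$.*

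PROOF. For fixed $f$, the likelihood ratio with respect to $\mathbb Q$ is the product of $1+yf(x)$ over the samples. Let $f'$ be an independent copy of $f$, and let
$$K(z)=\sum_S\hat f(S)\hat f'(S)z^{|S|}.$$
Expanding the likelihood ratio in the parity basis of the whole sample gives
$$1+\mathrm{Adv}_k^2=E_{f,f'}\big[(1+K(z))^m\big]_{\le k},$$
where $[\cdot]_{\le k}$ denotes the sum of the coefficients of $z^0,\dots,z^k$.

*Averaging over the signs.* Call $(v,v')$ *matched* if the two leaves carry the same data variable. By (7), $K(z)$ is a sum over matched pairs of terms
$$\xi_v\xi'_{v'}\,(\beta/L)^2\,z\prod(1\pm z),$$
where the product has $c(v,v')$ factors. Given the variables of both trees, the signs $\xi_v\xi'_{v'}$ are independent and uniform.

Expand the $m$th power and average over these signs. Only even exponents $r_1,r_2,\dots$ survive, and their multinomial coefficient is at most $\prod_jm^{r_j}/r_j!$. So, with $\mu=m\beta^2/L^2$, the coefficients of the average are bounded in magnitude by those of
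$$G(z)=\prod_{\text{matched}}\cosh\big(\mu z(1+z)^{c(v,v')}\big).$$

*Truncating the degree.* Let $\mathcal B$ be the event that some matched pair has $c(v,v')>t$, and put
$$\Phi=\prod_{\text{matched}}\cosh\big(\mu2^{\min\{c(v,v'),\,t\}}\big).$$
The coefficients of $G$ are nonnegative, so $[G]_{\le k}\le z^{-k}G(z)$ for $0<z\le1$.

Outside $\mathcal B$ take $z=1$, for which $G(1)=\Phi$. On $\mathcal B$ take $z=2^{t/d}-1\ge t/(2d)$. Then $z^{-k}\le n^{t/5}$. Also $(1+z)^c\le2^{\min\{c,t\}}$ for all $c\le d$, so $G(z)\le\Phi$. By Cauchy–Schwarz,
$$1+\mathrm{Adv}_k^2\le\big(1+n^{t/5}\Pr[\mathcal B]^{1/2}\big)\,(E\Phi^2)^{1/2}.\tag{8}$$

*Bounding the two factors.* A given pair is matched with probability $1/n'$. Independently, it has $c(v,v')>t$ with probability at most $(d^2/n')^{t+1}$. Since $L\le n'$,
$$\Pr[\mathcal B]\le\frac{L^2}{n'}\Big(\frac{d^2}{n'}\Big)^{t+1}\le\Big(\frac{d^4}{n'}\Big)^t\le n^{-4t/5}.$$

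The hypothesis on $m$ says that $\mu2^t\le\gamma$ and $\mu^2L^2\le\gamma^2n$. As $\cosh^2z\le1+2z^2$ on $[0,1]$, the first inequality gives
$$\Phi^2\le\prod_{\text{matched}}\big(1+2\mu^24^{c(v,v')}\big).$$
Any $r$ given pairs are all matched with probability at most $(2/n')^r$. So if we expand the product and average over the data variables, the result is at most
$$\exp(4\mu^2L^2X/n')\le\exp(12\gamma^2X).$$
Lemma 4.1 with $\rho=24\gamma^2$ now gives $E\Phi^2\le e^{24\gamma^2}$. Substituting in (8),
$$1+\mathrm{Adv}_k^2\le(1+n^{-t/5})\,e^{12\gamma^2}\le1+13\gamma^2+2n^{-t/5}.\qquad\square$$

For trees of linear size the threshold is determined with no logarithmic slack.

**Corollary 4.3** *Let $n/8<L\le n/4$. There is an absolute constant $c>0$ such that, for $2\le k\le c\log^2n$, the advantage $\mathrm{Adv}_k$ tends to $0$ if $m=o(n^{3/2}/\beta^2)$, and to infinity if $m=\omega(n^{3/2}/\beta^2)$.*

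PROOF. For the first part take $t=\lfloor d/2\rfloor$ in Theorem 4.2. For the second, apply (4) to all $m$ samples with $C=\emptyset$. This statistic has degree 2 and mean $\beta^2/L$ under $\mathbb P$. Under $\mathbb Q$ it has mean $0$ and variance $2n/(m(m-1))$. □

The statistic (4) multiplies pairs of samples, and we next show that approximate averages over single samples cannot replace it. The oracle $\mathrm{VSTAT}(m)$ of [FGRVX17] models such averages. Given a function $\phi(x,y)\in[0,1]$ with mean $p$, it returns any number within $\max\{1/m,\sqrt{p(1-p)/m}\}$ of $p$.

**Theorem 4.4** *Let $t$ be an integer with $1\le t\le d$. Let $H=32(ed/t)^t\,t\ln n$ and $m\le L^2/(\beta^2H)$. Every algorithm that makes at most $n^{t/2}$ queries to $\mathrm{VSTAT}(m)$ can be answered so that, on the random address tree, it achieves $\|f-h\|_1<\beta$ with probability at most $1/2+3n^{-3t/10}$.*

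PROOF. Fix a query and write it as $\phi=\phi_0(x)+y\phi_1(x)$. Let $p_0=E\phi_0$, so that $p=p_0+E[\phi_1f]$. Replacing $\phi$ by $1-\phi$ if necessary, assume $p_0\le1/2$. Since $|\phi_1|\le\min\{\phi_0,1/2\}$, we have $\|\phi_1\|_2^2\le p_0/2$.

The answer $p_0$ is legal whenever
$$|E[\phi_1f]|\le\|\phi_1\|_2/(2\sqrt m).\tag{9}$$
Indeed, (9) gives $|p-p_0|\le\sqrt{p_0/(8m)}$. If $p_0\le8/m$, this is at most $1/m$. Otherwise it is at most $p_0/8$, and then $p(1-p)\ge p_0/8$, so it is also at most $\sqrt{p(1-p)/m}$.

To bound the probability that (9) fails, scale so that $\|\phi_1\|_2=1$. By (7), $E[\phi_1f]=\sum_v\xi_vb_v$, where
$$b_v=\frac\beta L\sum_{S\subseteq\mathrm{var}(P_v)}\pm\hat\phi_1(S\cup\{i(v)\}).$$
No frequency occurs twice in these sums. Write $b_v=b'_v+b''_v$, where $b'_v$ collects the terms with $|S|\le t$.

By Cauchy–Schwarz, $\sum_v(b'_v)^2\le(\beta/L)^2(ed/t)^t$. Hoeffding's inequality then shows that $|\sum_v\xi_vb'_v|$ exceeds $1/(4\sqrt m)$ with probability at most $2n^{-t}$.

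A fixed frequency with $|S|>t$ occurs with probability at most $(d/n')^{t+1}$. Each $b''_v$ has at most $L$ terms, so
$$E\sum_v(b''_v)^2\le\frac{\beta^2}L\Big(\frac d{n'}\Big)^{t+1}\le\Big(\frac\beta L\Big)^2n^{-4t/5}.$$
By Chebyshev's inequality, $|\sum_v\xi_vb''_v|$ exceeds $1/(4\sqrt m)$ with probability at most $n^{-4t/5}$. Hence (9) fails with probability at most $3n^{-4t/5}$.

Fix the coins of the algorithm, and consider the run in which every query is answered by its $p_0$. This run does not depend on $f$, and it is legal with probability at least $1-3n^{-3t/10}$. Its output cannot be at distance less than $\beta$ from both $f$ and $-f$, which are equally likely. □

For fixed $t$ the factor $H$ is polylogarithmic. So when $L=\Theta(n)$, polynomially many queries require $m\ge n^{2-o(1)}/\beta^2$.

## 5 Probabilistic Decision Lists

Only the first $O(\log\epsilon^{-1})$ nodes of a list matter, so for lists the gap above is at most polylogarithmic. A polynomial gap reappears if the goal is *mean squared error* $\|f-h\|_2^2\le\epsilon$.

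The hard instance is one term of (7). The *random needle* is $f=\xi x_i1_P$, where $P$ sets $d$ distinct random address variables to 1, $i$ is a random data variable, and $\xi$ is a random sign. It is a list of size $d+1$, with $\|f\|_2^2=2^{-d}$.

Learning it to mean squared error $2^{-d}/4$ again distinguishes it from noise. For a hypothesis $h$ with values in $[-1,1]$, the quantity $h^2-2yh$ has mean $\|h-f\|_2^2-2^{-d}$ under the needle and $\|h\|_2^2$ under fair labels. Its variance is at most $9\|h\|_2^2$ in both cases, so $O(2^d)$ more samples decide.

**Theorem 5.1** *Fix $\delta$.*

*(a) Lists are learnable to mean squared error $\epsilon$ from $O(\epsilon^{-1}\log(1/\epsilon)\log(n/\epsilon))$ samples.*

*(b) In polynomial time, $O(\epsilon^{-2}\log^3(1/\epsilon)\log n)$ samples suffice, for mean squared or mean absolute error.*

*(c) Let $n$ be large, $1\le t\le d\le n^{1/20}$, and $0<\gamma\le1$. For the random needle, $m\le\gamma4^d/2^t$ and $k\le t\log n/(5\log(2d/t))$ imply $\mathrm{Adv}_k^2\le\gamma^2+2n^{-t/5}$.*

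PROOF. (a) Cutting a list at depth $\log\epsilon^{-1}+O(1)$ and rounding its leaves to a grid of mesh $\epsilon/10$ changes it by at most $\epsilon/6$ in mean square. Apply Lemma 2.3, with $R=[n]$, to the set of all such short lists.

(b) Run Algorithm 1 with $t=0$, $\eta=c_0\epsilon/\log(1/\epsilon)$, and size bound $D$ in Stage 2. A list has one internal node at each depth, and $|w_v|\le2^{-|P_v|}$. So Claim 3.4 with $C=\emptyset$ gives $\Lambda\le14\eta D+2\eta^2\le\epsilon/4$ for small $c_0$.

Every $j\in R$ has $P_j\subseteq B_j$, and hence depth less than $D$. Thus $|R|\le D$, and the rest of the proof of Theorem 3.6 applies with $D$ in place of $s$. Finally, $\|f-h\|_2^2\le2\|f-h\|_1$.

(c) The derivation of (8) applies with $\mu=m4^{-d}$ and at most one matched pair. Here $\Phi\le\cosh\gamma\le1+\gamma^2$ and $\Pr[\mathcal B]\le(d^2/n')^{t+1}\le n^{-4t/5}$. □

For a fixed $0<\alpha<1$, take $t=\lceil\alpha d/2\rceil$ and $\epsilon=2^{-d}/4\to0$. Part (c) then shows that tests of degree $\Omega(\log n\log\epsilon^{-1})$ fail with $\epsilon^{-2+\alpha}$ samples.

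## 6 Summary and Open Problems

For single literal trees on $n$ variables, about $n$ samples suffice with quasi-polynomial time, and statistical queries need the precision of about $n^2$ samples. Following the first-level energy gives a polynomial-time algorithm with about $n^{3/2}$ samples. Tests of degree up to $c\log^2n$ can do no better.

The main open problem is to derive the $n^{3/2}$ barrier for all polynomial-time learners from a standard assumption, such as the hardness of planted clique.

Our hypothesis tree may repeat variables, and we do not know whether a single literal hypothesis can be found from the same number of samples. It would also be interesting to know whether the exponent remains $3/2$ when each variable may occur twice.
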